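# Rounding Service Function Chains over Time: The Migration–Congestion Tradeoff in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Service function chains (SFCs) can be placed online by computing a fractional placement in each time slot and rounding it at random. We ask how much migration the rounding must add. We study networks with symmetric links and unbiased roundings, which put each virtual network function (VNF) on each node with exactly its fractional probability. Let $\rho$ be the growth factor of the expected migration cost, and let the expected congestion of every link be at most $\kappa$ times the fractional maximum. For $n$ nodes and chains of at most $k$ VNFs, we give a polynomial-time online rounding with $\rho,\kappa=O(\log n\log k)$. For bounded $k$ and unrestricted bandwidths, each factor is optimal in the worst case, even offline and however large the other factor is. If bandwidths differ by a factor of at most $U$, the best worst-case $\rho$ is $\Theta(1+\min\{\log n,\log(nU)/\log\kappa\})$, provided that $k\le\kappa^{O(1)}$ and $\kappa\ge C(\log n\log k)^2$ for a constant $C$. For longer chains, our bounds differ by a factor $O(\log k/\log\kappa)$.

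**Index Terms**—service function chain, randomized rounding, VNF migration, network congestion

## 1 Introduction

An SFC sends traffic through a sequence of VNFs, each hosted on a network point of presence (N-PoP). When demands change, moving VNFs can relieve congestion, but every move has a price. Shang, Liu and Yang [1] handle this tradeoff in two steps. They solve a linear relaxation online by committed horizon control (CHC) [2], and then select a random candidate path for each chain.

They observe that selecting independently in each slot moves VNFs even when the fractional solution stands still. Their remedy keeps the previous path with some probability, and their argument for it covers the case where migration is a small part of the total cost. This leaves a basic question: *how much migration and congestion must any rounding of their relaxation add?*

For one VNF, correlated sampling [3] loses only a factor of 2 in migration. Chains are harder. Take a cycle of four N-PoPs, split the first VNF evenly between two opposite nodes, and split the second between the other two. The fractional flow can switch from clockwise to counterclockwise with no migration. An integral chain can copy the switch only by moving a VNF. The relaxation charges for changing where VNFs are, but not for changing how their positions are paired. In a long chain, one change of pairing can also displace every later VNF.

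We answer the question for unbiased roundings in symmetric networks, with the following contributions.

- We design the anchored path selection (APS) algorithm. It needs no predictions and has migration and congestion factors $O(\log n\log k)$, for arbitrary positive per-VNF migration costs.
- We prove two worst-case lower bounds for chains of two VNFs. Any finite migration factor forces a congestion factor $\Omega(\log n)$. With unrestricted bandwidths, any finite congestion factor forces a migration factor $\Omega(\log n)$.
- We determine the optimal migration factor up to constants when $\kappa\ge C(\log n\log k)^2$ and $k\le\kappa^{O(1)}$. For polylogarithmic $\kappa$ in this range, it is $\Theta(\log n/\log\log n)$ with equal bandwidths and $\Theta(\log n)$ with unrestricted ones.
- We bound the loss in the total cost of [1] by $O(\log n\log k)$ when individual chains are small. We also show that sampling each VNF from its own fractional placement alone forces a congestion factor $\Omega(n)$ on a star.

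Section 2 gives the model, the algorithm and its guarantee. Section 3 proves the lower bounds. Section 4 treats total cost and the sampling baseline, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Online SFC Rounding with Bounded Migration

Table 1 collects the main symbols. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\log$ has base 2, and $p(S)=\sum_{v\in S}p(v)$.

**TABLE 1: Notations**

| Notation | Definition |
|---|---|
| $V$, $E$, $n$ | N-PoPs, directed links, and the number of N-PoPs ($n\ge2$) |
| $c_e$, $U$ | bandwidth of link $e$; ratio of largest to smallest bandwidth |
| $k$ | bound on the number of VNFs per chain ($k\ge2$) |
| $l_r(t)$ | demand of chain $r$ in slot $t$ |
| $A_{r,x}(t)$ | probability vector on $V$ placing VNF $x$ of chain $r$ |
| $f^e_{r,x}(t)$ | fraction of the flow from VNF $x$ to $x+1$ on link $e$ |
| $\delta_{r,x}$ | positive migration cost of VNF $x$ of chain $r$ |

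### 2.1 Rounding Model

We use the online model of [1], with link congestion weights absorbed into $c_e$. The network is simple, connected and *symmetric*: links come in opposite pairs of equal bandwidth. We call such a pair an *edge*. Let $c(S)$ be the total bandwidth of the edges with exactly one end in $S$.

A *schedule* specifies, for finitely many slots $t=0,1,\dots$, demands $l_r(t)\ge0$, vectors $A_{r,x}(t)$, and flows $f^e_{r,x}(t)\in[0,1]$. For consecutive VNFs and every $v\in V$,

$$\sum_{e\in in(v)}f^e_{r,x}(t)-\sum_{e\in out(v)}f^e_{r,x}(t)=A^v_{r,x+1}(t)-A^v_{r,x}(t).\tag{1}$$

It is *integral* if every $A_{r,x}(t)$ is a unit vector $\mathbf 1_v$. Integral schedules may still split their flows and reroute them for free.

**Link congestion:** Let $z^e(t)=\frac1{c_e}\sum_{r,x}l_r(t)f^e_{r,x}(t)$ and $Z(t)=\max_e z^e(t)$.

**Migration cost:** For $t\ge1$, let $W(t)=\sum_{r,x}\delta_{r,x}\|A_{r,x}(t)-A_{r,x}(t-1)\|$.

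A *$(\rho,\kappa)$-rounding* of a schedule is a random integral schedule with the same demands, marked by hats, such that

$$\mathbb E\,\hat A_{r,x}(t)=A_{r,x}(t)\qquad\text{for all }r,x,t,\tag{2}$$

$$\mathbb E\,\hat z^e(t)\le\kappa Z(t)\qquad\text{for all }e,t,\tag{3}$$

$$\mathbb E\sum_t\hat W(t)\le\rho\sum_tW(t).\tag{4}$$

Condition (2) says that the rounding is *unbiased*. It is the property in Lemma 2 of [1], and it preserves expected operating costs and N-PoP loads. The fractional schedule is always fixed independently of the rounding's random choices.

### 2.2 Anchored Path Selection Algorithm

APS gives each block of consecutive VNFs a virtual location, its *anchor*, drawn from the block's average placement. Moving the anchor of a large block is expensive, but a single VNF has correspondingly little influence on that anchor. The algorithm takes an integer parameter $b\ge2$. Set

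$$D=\min\{\log n,\ 2+\log_b(2n^2U)\},\qquad H=\lceil\log_bk\rceil.$$

**Routing trees:** A routing tree $\mathcal T$ is a rooted tree on $V$ of depth at most $D$. Its edges need not be network edges. Each non-root vertex $v$ comes with a network path $P_v$ to its parent. Let $S_v$ consist of $v$ and its descendants. A set *separates* two vertices if it contains exactly one of them.

**Couplings:** For nonnegative vectors $\phi,\psi$ on $V$ with totals $\sigma,\tau$, put $m=\max\{\sigma,\tau\}$ and

$$\mathrm{match}(\phi,\psi)=\frac{\phi\psi^{\top}}m,\qquad \mathrm{rest}(\phi,\psi)=\Big(\big(1-\tfrac\tau m\big)\phi,\ \big(1-\tfrac\sigma m\big)\psi\Big).$$

Both are zero if $m=0$. Given probability vectors $p,q$, process $\mathcal T$ from the leaves upward. The input at $v$ is $(p(v)\mathbf 1_v,\,q(v)\mathbf 1_v)$ plus the rests of its children's inputs. Let $\pi(p,q)$ be the sum of the matches of all inputs.

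**Clocks:** Given independent rate-one exponential variables $\xi=(\xi_v)_{v\in V}$, let $\mathrm{pick}(\xi,p)$ be the vertex minimizing $\xi_v/p(v)$.

**Blocks:** The top block $I_0$ is the whole chain. A block of $s\ge2$ VNFs is split into $\min\{b,s\}$ consecutive child blocks of size at most $\lceil s/b\rceil$. Each VNF thus lies in at most $H$ non-singleton blocks. We drop the index $r$ when discussing one chain, and write $\delta(I)=\sum_{x\in I}\delta_x$.

**Algorithm 1** Anchored Path Selection (run independently for each chain)

```
Input:  network, parameter b, and the vectors A_x(t), one slot at a time
Output: a placement and routing in every slot
 1: Draw a routing tree T from the distribution of Lemma 1
 2: Draw independent clocks ξ^I for every block I
 3: for each slot t do
 4:     p_I ← Σ_{x∈I} δ_x A_x(t) / δ(I)  for every block I
 5:     X_{I0} ← pick(ξ^{I0}, p_{I0})
 6:     for each block I, from the top down, and each child J of I do
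 7:         X_J ← pick(ξ^J, π(p_I,p_J)(X_I,·) / p_I(X_I))
 8:     end for
 9:     Place VNF x at the anchor of the block {x}
10:     Join consecutive VNFs by their path in T, replace each
        tree edge by its path P_v, and erase cycles
11: end for
```

There are fewer than $2k$ blocks, so a slot takes $O(kn^3)$ arithmetic operations per chain. All randomness is drawn once, in Lines 1 and 2.

### 2.3 Proof of the Migration and Congestion Factors

**Theorem 1.** *For every schedule on a symmetric network, Algorithm 1 produces a $(\rho,\kappa)$-rounding with*

$$\rho=2+16(D+1)H,\qquad\kappa=O(b^2H\log n).$$

*In particular, $b=2$ gives $\rho,\kappa=O(\log n\log k)$.*

We first need three lemmas about the components. Lemma 1 is a shallow version of Räcke's theorem [5], proved by the duality method of [5], [6].

**Lemma 1.** *Let $\mathrm{load}_{\mathcal T}(e)=\sum_{v:\,e\in P_v}c(S_v)$. One can compute in polynomial time a distribution on routing trees such that $\mathbb E\,\mathrm{load}_{\mathcal T}(e)\le Kc_e$ for every edge $e$, where $K=O(b\log n)$.*

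*Proof.* Scale the bandwidths into $[1,U]$. Take edge lengths $\ell\ge0$ with $\sum_ec_e\ell_e=1$. Let $d$ be the shortest-path metric for the lengths $\ell_e+1/(n^2U)$. Then $\sum_ec_ed(e)\le2$, and all nonzero distances lie in $[1/(n^2U),2]$.

We use the deterministic form of the theorem of Fakcharoenphol, Rao and Talwar [4]. Given an $n$-point metric $d$ and nonnegative weights $c$ on pairs, it finds in polynomial time an ultrametric $\theta\ge d$ with $\sum c_e\theta(e)\le O(\log n)\sum c_ed(e)$.

Truncate $\theta$ at 2, and round its nonzero values up to integer powers of $b$. It remains an ultrametric dominating $d$. It now has at most $2+\log_b(2n^2U)$ nonzero values, and $\sum c_e\theta(e)=O(b\log n)$.

The balls of $\theta$ form a laminar family, whose members we call clusters. A singleton is its own *leader*. Any other cluster $Q$ inherits the leader of one largest child cluster. The leaders of its other children become tree children of the leader of $Q$, joined to it by shortest paths. This defines a rooted tree on $V$.

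By induction on $Q$, each vertex of $Q$ reaches the leader of $Q$ through tree edges created by strictly increasing clusters inside $Q$. There are at most $\log|Q|$ such edges, since a child that does not supply the leader has at most half the size of its parent. These clusters also have distinct nonzero diameters. Hence the depth is at most $D$.

Give each tree edge its $d$-length, and let $d_{\mathcal T}$ be the resulting metric. An edge created by a cluster has length at most that cluster's $\theta$-diameter. The smallest cluster containing $u$ and $w$ has diameter $\theta(u,w)$. Summing two geometric series gives $d_{\mathcal T}(u,w)\le4\theta(u,w)$. Therefore, for a suitable $K=O(b\log n)$,

$$\sum_e\ell_e\,\mathrm{load}_{\mathcal T}(e)\le\sum_{v\ne\text{root}}c(S_v)\,d(v,\mathrm{parent}(v))=\sum_ec_ed_{\mathcal T}(e)\le K/2.$$

This construction is a separation oracle for the empty polytope

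$$\Big\{\ell\ge0:\ \sum_ec_e\ell_e=1,\ \ \sum_e\ell_e\,\mathrm{load}_{\mathcal T}(e)\ge K\text{ for all }\mathcal T\Big\}.$$

The ellipsoid method finds polynomially many trees whose constraints already make it empty. By linear programming duality, some distribution on these trees has the required loads, and a linear program finds it. □

**Lemma 2.** *The matrix $\pi(p,q)$ is a coupling of $p$ and $q$. The pairs separated by $S_v$ have mass at most $|p(S_v)-q(S_v)|$. Moreover,*

$$\|\pi(p,q)-\pi(p',q')\|\le2(D+1)\big(\|p-p'\|+\|q-q'\|\big).$$

*Proof.* The row and column sums of a match, added to the rest, give back the input. The input at $v$ is supported on $S_v$, and one component of its rest is zero. So the matches made at vertices of $S_v$ lie in $S_v\times S_v$ and have total mass $\min\{p(S_v),q(S_v)\}$. At the root, this shows that $\pi$ is a coupling. At any $v$, the separated mass is

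$$p(S_v)+q(S_v)-2\pi(S_v\times S_v)\le|p(S_v)-q(S_v)|.$$

For stability, consider the region $\sigma\ge\tau$, $\sigma>0$, and a direction $(\dot\phi,\dot\psi)$. The derivative of the match has norm at most

$$\tfrac\tau\sigma\|\dot\phi\|+\|\dot\psi\|+\tfrac\tau\sigma|\dot\sigma|\le2(\|\dot\phi\|+\|\dot\psi\|).$$

The derivative of the rest has norm at most

$$(1-\tfrac\tau\sigma)\|\dot\phi\|+|\dot\tau|+\tfrac\tau\sigma|\dot\sigma|\le\|\dot\phi\|+\|\dot\psi\|.$$

The other region is symmetric, and both maps are continuous everywhere. Integrating along segments shows that match is 2-Lipschitz and rest is 1-Lipschitz.

By induction, the input at $v$ changes by at most $\sum_{u\in S_v}(|p(u)-p'(u)|+|q(u)-q'(u)|)$. Each $u$ belongs to at most $D+1$ sets $S_v$, which gives the bound. □

The next lemma is known [3], [7], [8]. We include its short proof.

**Lemma 3.** *The vertex $\mathrm{pick}(\xi,p)$ has law $p$, and $\Pr[\mathrm{pick}(\xi,p)\ne\mathrm{pick}(\xi,p')]\le\|p-p'\|$.*

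*Proof.* If $p(v),p'(v)>0$, integrating over $\xi_v$ shows that both picks equal $v$ with probability

$$\Big(\sum_u\max\Big\{\frac{p(u)}{p(v)},\frac{p'(u)}{p'(v)}\Big\}\Big)^{-1}\ge\frac{\min\{p(v),p'(v)\}}{\sum_u\max\{p(u),p'(u)\}}.$$

Taking $p'=p$ gives the law. With $\varepsilon=\|p-p'\|/2$, the sum over $v$ is at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. □

Fix $\mathcal T$. By induction from the top block, $X_I$ has law $p_I$, and $(X_I,X_J)$ has law $\pi(p_I,p_J)$ for each child $J$ of $I$. We now treat migration and congestion in turn.

**Lemma 4.** *In every slot $t\ge1$, $\mathbb E\,\hat W(t)\le(2+16(D+1)H)\,W(t)$.*

*Proof.* Fix a chain and its tree. Primes refer to slot $t-1$. Put $w(I)=\sum_{x\in I}\delta_x\|A_x-A'_x\|$. Line 4 gives

$$\delta(I)\,\|p_I-p'_I\|\le w(I).\tag{5}$$

For a child $J$ of $I$, let $F_J$ be the event that $X_I=X'_I$ but $X_J\ne X'_J$. Write $\pi=\pi(p_I,p_J)$ and $q_u=\pi(u,\cdot)/p_I(u)$. Whenever $p_I(u),p'_I(u)>0$,

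$$p_I(u)\|q_u-q'_u\|\le\|\pi(u,\cdot)-\pi'(u,\cdot)\|+|p_I(u)-p'_I(u)|\le2\|\pi(u,\cdot)-\pi'(u,\cdot)\|.$$

The clocks $\xi^J$ are independent of $(X_I,X'_I)$, and $\Pr[X_I=X'_I=u]\le p_I(u)$. Lemmas 3 and 2 therefore give

$$\Pr[F_J]\le2\|\pi-\pi'\|\le4(D+1)\big(\|p_I-p'_I\|+\|p_J-p'_J\|\big).$$

Multiply by $\delta(J)$ and sum over the children of $I$. By (5), the result is at most $8(D+1)w(I)$.

If VNF $x$ moves, then either the top anchor moves or $F_J$ occurs for some block $J\ni x$. Thus

$$\sum_x\delta_x\Pr[x\text{ moves}]\le w(I_0)+8(D+1)\sum_{|I|\ge2}w(I)\le\big(1+8(D+1)H\big)w(I_0).$$

A move costs $2\delta_x$. Summing over chains finishes the proof. □

**Lemma 5.** *For every link $e$ and slot $t$, $\mathbb E\,\hat z^e(t)\le4bHK\,Z(t)$.*

*Proof.* Fix the slot. For a block $I$ and a set $S\subseteq V$, define

$$\mathrm{var}(I,S)=\sum_{x:\ x,x+1\in I}|A_{x+1}(S)-A_x(S)|.$$

Let $\mathrm{var}_r(S)$ be its value on the top block of chain $r$. By (1), each summand is at most the corresponding flow on the links entering or leaving $S$. Hence

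$$\sum_rl_r\,\mathrm{var}_r(S)\le2c(S)Z.\tag{6}$$

Now fix a chain, its tree, and $S=S_v$. If $J$ is a child of $I$, both $p_I(S)$ and $p_J(S)$ are averages of values $A_x(S)$ with $x\in I$. By Lemma 2, $S$ separates $X_I$ from $X_J$ with probability at most $\mathrm{var}(I,S)$.

Suppose $S$ separates the locations of VNFs $x$ and $x+1$. Then it separates the anchors of some parent–child pair $(I,J)$ on the path from $\{x\}$ to $\{x+1\}$ in the block hierarchy. A pair lies on this path only if $J$ contains exactly one of $x,x+1$, which holds for at most two values of $x$. So the expected number of consecutive VNF pairs separated by $S$ is at most

$$2b\sum_{|I|\ge2}\mathrm{var}(I,S)\le2bH\,\mathrm{var}_r(S).$$

Line 10 sends a pair along $P_v$ only if $S_v$ separates it. All chains draw trees from the same distribution. By linearity of expectation, (6) and Lemma 1,

$$c_e\,\mathbb E\,\hat z^e\le2bH\;\mathbb E_{\mathcal T}\sum_{v:\,e\in P_v}\sum_rl_r\,\mathrm{var}_r(S_v)\le4bHZ\cdot Kc_e.$$

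Here $e\in P_v$ means that $P_v$ uses the edge containing link $e$. □

*Proof of Theorem 1.* The anchor of $\{x\}$ has law $p_{\{x\}}=A_x(t)$, which is (2). Lemma 5 gives (3), and Lemma 4 gives (4). □

## 3 Limits of SFC Rounding with Full Future Information

The lower bounds below apply even to roundings that know the whole schedule and have unlimited computing time. Let $\rho^*(n,U,k,\kappa)$ be the infimum of those $\rho$ for which every schedule has a $(\rho,\kappa)$-rounding. Here schedules range over symmetric networks with at most $n$ N-PoPs and bandwidth ratio at most $U$, and over chains of at most $k$ VNFs. For $\kappa\ge2$, define

$$\Lambda=1+\min\Big\{\log n,\ \frac{\log(nU)}{\log\kappa}\Big\}.$$

### 3.1 Lower Bound on Congestion

We nest the four-cycle example of Section 1 inside itself.

**Theorem 2.** *For every integer $h\ge1$, there is a schedule of two-VNF chains on a unit-bandwidth symmetric network with at most $4^h$ N-PoPs for which every $(\rho,\kappa)$-rounding with finite $\rho$ has $\kappa\ge h/4$.*

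*Proof.* Let $G_0$ be one edge. Obtain $G_{i+1}$ from $G_i$ by replacing every edge $uw$ with a cycle $u,u',w,w'$ through two new vertices. The four child edges form two *opposite pairs*, $\{uu',ww'\}$ and $\{uw',wu'\}$. The network is the diamond graph $G_h$, which has $2+2(4^h-1)/3\le4^h$ vertices.

For each edge $uw$ of $G_0,\dots,G_{h-1}$, create a chain with the constant placement

$$A_1=\tfrac12(\mathbf 1_u+\mathbf 1_w),\qquad A_2=\tfrac12(\mathbf 1_{u'}+\mathbf 1_{w'}).$$

There is one slot for each way of choosing an opposite pair for every such edge. In a slot, the edge of $G_0$ is *active*, and so are the two chosen children of each active edge. Thus $G_i$ has $2^i$ active edges. The chain of an active edge of $G_i$ has demand $2^{h-i}$. All other demands are zero.

An active chain sends half its traffic across each of its two inactive children, and other chains use either pair. A child of an edge of $G_i$ expands into a copy of $G_{h-i-1}$. Splitting evenly at every cycle, this copy carries $2^{h-i-1}$ units with load 1 per edge. Inactive edges have no active descendants, so the copies carrying traffic are edge-disjoint. Hence $Z(t)=1$ and $W(t)=0$.

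By (4), the rounding almost surely never migrates. By (2), each chain then occupies the two ends of one fixed child edge.

In each slot, we two-color $V$ so that an edge of any $G_i$ has differently colored ends exactly when it is active. Start with different colors on the ends of $G_0$. For an inactive edge, give both new vertices the color of its ends. For an active edge with chosen pair $\{uu',ww'\}$, color $u'$ like $w$ and $w'$ like $u$. The other choice is symmetric. Exactly $2^{h+1}$ directed links join the two color classes.

Take a uniformly random slot. Whether an edge is active depends only on the choices at its ancestors. Given that it is active, the child occupied by its chain is therefore active with probability $1/2$. Whatever routing is used, the average traffic between the color classes is at least

$$\sum_{i=0}^{h-1}2^i\cdot2^{h-i}\cdot\tfrac12=h2^{h-1}.$$

By (3), its expectation is at most $\kappa2^{h+1}$. Thus $\kappa\ge h/4$. □

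### 3.2 Lower Bound on Migration

The next schedule moves each VNF only once in total, yet forces the pairing to change at every level of a tree.

**Theorem 3.** *For all $n,k,\kappa\ge2$ and $U\ge1$, $\rho^*(n,U,k,\kappa)=\Omega(\Lambda)$. A single chain of two VNFs suffices.*

*Proof.* Let $h\ge1$ be an integer, $N=2^h$ and $g=\lceil32\kappa\rceil$. The network is a complete binary tree of depth $h$ with root $o$. An edge has *depth* $i$ if its lower end does, and it then has bandwidth $g^i$.

For $0\le s<N$, let $v(s)$ be the leaf reached by reading the $h$ bits of $s$, least significant first. Subtrees rooted at depth $i$ then correspond to residues modulo $2^i$. The chain has demand 1 and unit migration costs. For $t=0,\dots,N$, set

$$A_1(t)=\Big(1-\frac tN\Big)\mathbf 1_o+\frac1N\sum_{s<t}\mathbf 1_{v(s)},\qquad A_2(t)=\Big(1-\frac tN\Big)\mathbf 1_o+\frac1N\sum_{s<t}\mathbf 1_{v(N-1-s)}.$$

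Then $\sum_tW(t)=4$. Use the flow that crosses each edge in at most one direction.

Two runs of $t$ consecutive integers meet a residue class modulo $2^i$ in numbers that differ by at most one. The numbers are equal if $2^i$ divides $t$. So an edge of depth $i$ carries at most $1/N$, and it carries nothing if $2^i\mid t$. Consequently, for $0\le j\le h$ and $2^j\mid t$, we have $Z(t)\le g^{-j-1}/N$.

Consider a $(\rho,\kappa)$-rounding, and let $\Gamma(t)$ be the tree path between its two VNFs. Each edge of $\Gamma(t)$ carries at least one unit of traffic. There are $2\cdot2^i$ links of depth $i$. For $2^j\mid t$, condition (3) thus gives

$$\Pr[\Gamma(t)\text{ has an edge of depth}\le j]\le\sum_{i=1}^j2^{i+1}g^i\,\frac{\kappa}{g^{j+1}N}\le\frac{2^j}{8N}.\tag{7}$$

For $1\le j\le h$, let $a_j(t)$ be the probability that $\Gamma(t)$ is nonempty and its smallest edge depth is $j$. If $2^j\mid t$, then (7) gives $a_j(t)\le\frac18\cdot2^j/N$.

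Suppose instead that $t$ is an odd multiple of $2^{j-1}$. Let $Q$ be the union of the depth-$j$ subtrees with residues $0,\dots,2^{j-1}-1$. Complete runs of $2^j$ values of $s$ contribute equally to $A_1(t)$ and $A_2(t)$ on $Q$. The last $2^{j-1}$ values put $v(s)$ inside $Q$ and $v(N-1-s)$ outside it.

By (2), with probability at least $2^{j-1}/N$ the first VNF lies in $Q$ and the second does not. In that event $\Gamma(t)$ has an edge of depth $j$. Subtracting (7) for $j-1$ gives $a_j(t)\ge\frac7{16}\cdot2^j/N$.

So $a_j$ changes by at least $2^j/(4N)$ between consecutive multiples of $2^{j-1}$. There are $2N/2^j$ such intervals, and hence

$$\sum_t|a_j(t)-a_j(t-1)|\ge\tfrac12.$$

The events defining $a_1(t),\dots,a_h(t)$ are disjoint and depend only on the placement. Therefore

$$\sum_j|a_j(t)-a_j(t-1)|\le2\Pr[\text{some VNF moves in slot }t]\le\mathbb E\,\hat W(t).$$

Summing over $t$ gives $4\rho\ge h/2$, so $\rho\ge h/8$.

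The tree has $2^{h+1}-1$ vertices and bandwidth ratio $g^{h-1}$. Hence

$$\rho^*\ge\tfrac18\min\{\lfloor\log n\rfloor-1,\ 1+\lfloor\log_gU\rfloor\}.$$

Alternatively, replace each edge of depth $i$ by $g^i$ internally disjoint two-edge paths of unit bandwidth, and spread its flow evenly. This network has at most $2(2g)^h$ vertices. By (2), the VNFs stay on the original vertices. The upper edges of the $g^i$ paths form a cut with the bandwidth of the replaced edge, so (7) and the rest of the argument still hold. Hence

$$\rho^*\ge\tfrac18\lfloor\log_{2g}(n/2)\rfloor.$$

Finally, $\rho^*\ge1$ by (2) and convexity of the norm. Since $\log g=\Theta(\log\kappa)$, the largest of the three bounds is $\Omega(\Lambda)$. □

### 3.3 The Resulting Tradeoff

**Theorem 4.** *If $\kappa<\frac14\lfloor\log_4n\rfloor$, then $\rho^*=\infty$. There is an absolute constant $C$ such that, for $\kappa\ge C(\log n\log k)^2$,*

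$$\Omega(\Lambda)\le\rho^*(n,U,k,\kappa)\le O\Big(\Lambda\Big\lceil\frac{\log k}{\log\kappa}\Big\rceil\Big).$$

*Algorithm 1 attains the upper bound online. If also $k\le\kappa^{O(1)}$, then $\rho^*=\Theta(\Lambda)$.*

*Proof.* The lower bounds are Theorems 2 and 3. For the upper bound, apply Theorem 1 with $b=\lfloor\kappa^{1/4}\rfloor$. When $C$ is large enough, $b\ge2$ and the congestion factor $O(\sqrt\kappa\log k\log n)$ is at most $\kappa$. Since $\log b=\Theta(\log\kappa)$, we have $D+1=O(\Lambda)$ and $H=O(\lceil\log k/\log\kappa\rceil)$. □

## 4 Evaluation

Our evaluation is analytical, and we report no simulations.

### 4.1 Evaluation of the Total Cost

The objective of [1] sums, over all slots, a linear operating cost and $\beta Y(t)+\gamma Z(t)+W(t)$. Here $\beta,\gamma\ge0$, and

$$Y(t)=\max_v\frac{\lambda^v}{M^v}\sum_{r,x}l_r(t)A^v_{r,x}(t),$$

where $M^v$ and $\lambda^v$ are the capacity and congestion weight of N-PoP $v$. One chain adds at most $\eta_V(t)=k\max_{r,v}\lambda^vl_r(t)/M^v$ to the congestion of an N-PoP. It adds at most $\eta_E(t)=k\max_{r,e}l_r(t)/c_e$ to that of a link.

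**Theorem 5.** *On a symmetric network, with $\kappa$ as in Theorem 1, Algorithm 1 preserves the expected operating cost and satisfies*

$$\mathbb E\,\hat Y(t)\le2Y(t)+\eta_V(t)\ln n,\qquad\mathbb E\,\hat Z(t)\le2\kappa Z(t)+\eta_E(t)\ln|E|.$$

*Suppose chains are small, meaning that $\eta_V(t)\le Y(t)$ and $\eta_E(t)\le Z(t)$ in every slot. Then $b=2$ gives expected total cost $O(\log n\log k)$ times the fractional cost. On some instances with small two-VNF chains, every integral schedule costs $\Omega(\log n)$ times the fractional cost.*

*Proof.* The operating cost is preserved by (2). Suppose each of $L_1,\dots,L_m$ is a sum of independent terms in $[0,\eta]$, with $\eta>0$, and has mean at most $\mu$. Since $e^s\le1+2s$ on $[0,1]$, we have $\mathbb E\,e^{L_i/\eta}\le e^{2\mu/\eta}$. By Jensen's inequality,

$$\mathbb E\max_iL_i\le\eta\ln\sum_i\mathbb E\,e^{L_i/\eta}\le2\mu+\eta\ln m.$$

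Chains are rounded independently, so this applies to both N-PoPs and links. Slots with no demand are trivial. Theorem 1 then gives the bound on total cost.

For the last claim, use the instance of Theorem 2 with $\beta=0$ and $\gamma=1$. Divide each chain's demand among enough identical copies to make the chains small. Give each VNF zero operating cost on its two fractional locations. The fractional cost is then 1 per slot.

Make all other operating costs, and all migration costs, so large that paying any one of them exceeds $h/4$ times the number of slots. Every chain is active in some slot. An integral schedule that avoids these costs therefore keeps each chain on one fixed child edge. The cut argument of Theorem 2 shows that its congestion averages at least $h/4$. □

Thus, for small chains, a competitive ratio proved for a fractional online solver carries over to integral placements with a loss of $O(\log n\log k)$. No assumption on the size of migration costs is needed.

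### 4.2 Evaluation of Separate Sampling

A natural baseline applies correlated sampling directly to each VNF. Call a rule *separate* if the location of VNF $x$ of chain $r$ is a function of $A_{r,x}(t)$ and a shared random seed. The function may depend on $r$, $x$ and the network.

**Theorem 6.** *On the unit-bandwidth star with $2m+1$ leaves, a separate rule that satisfies (2) and (3) for all schedules has $\kappa\ge m/3$.*

*Proof.* Use one slot and $m$ two-VNF chains of unit demand. If $A_{r,1}=A_{r,2}$ for all $r$, zero flow gives $Z=0$. By (3), the two functions of a chain must then agree almost surely on any given vector. Write $X_r(uv)$ for their common value on $\frac12(\mathbf 1_u+\mathbf 1_v)$. By (2), it lies in $\{u,v\}$.

For distinct leaves $u,v,w$, each leaf occurs at most twice among $X_r(uv),X_r(vw),X_r(wu)$. There are three values, so some leaf occurs exactly once.

Order the leaves uniformly at random as $w,u_1,v_1,\dots,u_m,v_m$. Set $A_{r,1}=\frac12(\mathbf 1_w+\mathbf 1_{u_r})$ and $A_{r,2}=\frac12(\mathbf 1_w+\mathbf 1_{v_r})$. Sending half a unit from each $u_r$ to $v_r$ gives $Z=1/2$.

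By symmetry, chain $r$ has exactly one VNF at $w$ with probability at least $1/3$. For some ordering, the two links at $w$ therefore carry expected traffic at least $m/3$ in total. Condition (3) allows at most $\kappa$. □

## 5 Related Work

The closest work is that of Shang et al. [1], which supplies the model and identifies the migration caused by rounding. For static embeddings, Bansal et al. [9] study minimum-congestion mapping of workloads. Rost and Schmid [10] show that the standard flow relaxation fails to decompose for cyclic requests. In our setting a similar obstruction appears for paths, because a chain and its copy in the next slot form cycles. Neither [9] nor [10] considers migration.

Kleinberg and Tardos [3] give correlated roundings for uniform and general metrics. Angel and Spinka [7] analyze the exponential-clock coupling of Lemma 3. Li and Anantharam [8] couple all distributions on a finite metric space within a logarithmic factor of their pairwise transport costs, and Naor et al. [11] study correlated sampling of subsets. These methods sample from one fractional vector at a time. Applied to individual VNFs they are separate rules, so Theorem 6 shows that they cannot control link congestion.

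A two-VNF chain resembles a dynamic bipartite matching. Gupta, Krishnaswamy and Sandeep [12] maintain an $O(\log n)$-approximate metric matching under arrivals and departures. Their amortized recourse is $O(\log\Delta)$, where $\Delta$ is the aspect ratio. Lemma 2 is a fractional form of the standard bottom-up matching on a tree, with a stability bound in the same spirit. Bhore et al. [13] prove recourse–approximation tradeoffs for non-bipartite metric matching. Those results concern the length of one matching. Ours control every link under the traffic of many long chains, and for $b=2$ the bounds do not depend on any aspect ratio.

Several proof ideas have earlier sources. Lemma 1 combines [4], [5], [6] with the familiar heavy-child rule. Kumabe and Yoshida [14] stabilize path computations by splitting recursively at random pivots, which is the nearest precedent we know for the anchors. Diamond graphs are a classical source of logarithmic lower bounds [15]. Bit-reversal sequences with a separate charge at each tree level appear in Wilber's bound for search trees [16]. To our knowledge, the cost-weighted anchors and the tradeoff of Theorem 4 are new.

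## 6 Conclusion and Future Work

In symmetric networks, the online SFC relaxation can be rounded without bias and with migration and congestion factors $O(\log n\log k)$. For bounded chain length and unrestricted bandwidths, both factors are optimal, and knowledge of the future does not improve their order. When bandwidths are comparable, extra congestion buys less migration at the rate given by Theorem 4.

Two gaps remain. Our lower bounds use only two VNFs, so we do not know whether any dependence on $k$ is necessary. Also, for equal bandwidths, bounded $k$ and $\kappa$ a large constant times $\log n$, we only place the optimal migration factor between $\Omega(\log n/\log\log n)$ and $O(\log n)$.
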